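# Stability Analysis of Factored Filtering in Linear Gaussian Dynamic Bayesian Networks: A Sharp Mixing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boyen–Koller filter tracks a dynamic Bayesian network by replacing the belief, after every step, with the product of its cluster marginals. Its classical time-uniform guarantees rest on mixing conditions that linear Gaussian models violate. This paper determines when such guarantees hold in the Gaussian case. The answer depends on the number $g=\rho(1+q)/(2\sqrt q)$, where $\rho$ bounds the transition matrices and $q$ is the normalized process noise level. The covariance recursion forgets its initialization for every $g$. If $g<1$, then for arbitrary sensors and clusters the excess mean squared error is at most a constant times the total correlation of the exact posterior, uniformly in time and dimension. If $g>1$, there are time-invariant models on which the filter diverges exponentially under every partition into sufficiently small clusters. On these models the total correlation is bounded independently of the dimension, yet every data-independent choice of diagonal covariances incurs an excess error proportional to the dimension. For independent autoregressive states, the critical correlation between successive states is $0.8392\ldots$, the real root of $\rho^3+2\rho^2=2$.

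## 1. Introduction

Tracking many hidden variables from a stream of observations is a basic task in probabilistic inference. Even variables that evolve independently become correlated through shared observations, so the exact belief soon loses any compact form. Boyen and Koller (1998) proposed to divide the variables into clusters and to keep only the cluster marginals after each update. Gaussian versions of this idea appear in decoupled Kalman training of neural networks (Puskorius and Feldkamp, 1991; Chang et al., 2022), skill rating (Herbrich et al., 2006), and dynamic factorization models (Gómez-Uribe and Karrer, 2021).

The usual justification is that a mixing process forgets old approximation errors. Boyen and Koller proved this for finite state spaces. Rebeschini and van Handel (2015) obtained local, dimension-free bounds when the transition densities are bounded above and below by constants close to one. Neither argument covers a linear Gaussian model with a nonzero transition matrix. The Gaussian analyses known to us treat decoupling as a perturbation of the exact filter (Pogorelyuk et al., 2019; Vural et al., 2019), or require the covariance to remain localized (Tong, 2018). They leave open whether mixing controls the error when the discarded correlations are strong, and how much mixing is needed.

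This paper answers both questions by identifying a sharp threshold, $g=1$. Below it, we prove a Gaussian Boyen–Koller bound with no assumption on the sensors (Theorem 7) and, for local interactions, a bound that decays with the distance to the cluster boundary (Theorem 9). Above it, we construct stable, correctly specified models on which the reported covariance converges while the mean diverges exponentially (Theorem 12). We then show that no tuning of diagonal variances restores the bound (Theorem 13).

It has long been known that ignoring cross-covariances makes a filter overconfident, and covariance intersection was designed to prevent this (Julier and Uhlmann, 1997). Catastrophic divergence has also been proved for an ensemble Kalman filter with nonlinear dynamics (Kelly et al., 2015). The divergence studied here involves neither nonlinearity nor sampling, and its worst-case rate is determined exactly.

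Section 2 states the problem and Section 3 derives the error recursions. Section 4 establishes the threshold. Section 5 compares it with existing guarantees and gives a divergent example with two variables. Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $[X,Y]$ for the corresponding order interval. The symbol $\otimes$ is the Kronecker product. The Kullback–Leibler divergence between $\mathcal N(0,X)$ and $\mathcal N(0,Y)$ is $\mathrm{KL}(X\|Y)$.

## 2. Problem Statement and Model Class

Consider states $x_t\in\mathbb R^N$ and observations $y_t$ that obey
$$x_t=F_tx_{t-1}+w_t,\qquad y_t=C_tx_t+z_t,\qquad t\ge1. \tag{1}$$
The vectors $x_0\sim\mathcal N(0,D_0)$, $w_t\sim\mathcal N(0,Q_t)$ and $z_t\sim\mathcal N(0,I)$ are independent, and $D_0\in[0,I]$ is diagonal. All matrices are deterministic. Any nonsingular observation noise can be whitened into this form. Put $H_t=C_t^TC_t$.

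**Definition 1.** Let $0<\rho<1$ and $0<q\le1-\rho^2$. The class $\mathcal M(\rho,q)$ consists of all models (1), of any dimension and with arbitrary $C_t$, such that
$$\|F_t\|\le\rho,\qquad qI\preceq Q_t\preceq I-F_tF_t^T .$$
With this class we associate
$$\kappa=\frac{1+q}{2\sqrt q},\qquad g=\rho\kappa .$$

**Remark 2.** The upper bound on $Q_t$ fixes the scale, and gives $\operatorname{Cov}(x_t)\preceq I$. Two common situations lead to $q=1-\rho^2$. One is isotropic process noise, after rescaling the state. The other is a stationary chain whose clusters are independent under the stationary law, after whitening each cluster. In the second case $\|F\|$ is the maximal correlation between successive states.

Partition the coordinates into clusters, and let $\Pi$ set to zero all matrix entries that join different clusters. The map $\Pi$ is an average of conjugations by diagonal sign matrices. It therefore preserves order, fixes diagonal matrices, and does not increase $\|\cdot\|$ or $\|\cdot\|_F$. It also commutes with multiplication by a diagonal matrix on either side.

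Let $\mathcal N(\bar m_t,\bar S_t)$ be the exact posterior of $x_t$ given $y_1,\dots,y_t$, and let $\bar P_t$ be the exact predictive covariance. The dependence between clusters is measured by the *total correlation*
$$\varepsilon=\sup_{t\ge1}\ \mathrm{KL}\big(\bar S_t\,\|\,\Pi(\bar S_t)\big).$$
An estimator $m_t$ is judged by its *excess error*
$$\mathcal E_t=\mathbb E\|x_t-m_t\|^2-\mathbb E\|x_t-\bar m_t\|^2=\mathbb E\|m_t-\bar m_t\|^2 .$$
The question is whether factored filtering keeps $\mathcal E_t$ bounded in terms of $\varepsilon$, independently of $t$ and $N$.

## 3. Factored Filtering and Its Error Recursions

A *schedule* is any deterministic sequence of positive definite matrices $P_t$. It defines a filter through $m_0=0$ and
$$S_t=(P_t^{-1}+H_t)^{-1},\qquad m_t=F_tm_{t-1}+S_tC_t^T(y_t-C_tF_tm_{t-1}). \tag{2}$$
A filter that stores the covariance $D_t$ at time $t$ uses
$$P_{t+1}=F_{t+1}D_tF_{t+1}^T+Q_{t+1}. \tag{3}$$
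The exact filter stores $D_t=S_t$. The *Boyen–Koller (BK) filter* stores $D_t=\Pi(S_t)$. The *mean-field filter*, which projects in the other direction of the KL divergence, stores $D_t=\Pi(S_t^{-1})^{-1}$. We call any deterministic choice satisfying
$$\Pi(S_t^{-1})^{-1}\preceq D_t\preceq\Pi(S_t),\qquad t\ge1, \tag{4}$$
a *factored filter*. By induction, the exact filter and every factored filter satisfy
$$P_t\in[qI,I],\qquad S_t,D_t\in[0,I] \tag{5}$$
on $\mathcal M(\rho,q)$.

Define $B_t=I-S_tH_t=S_tP_t^{-1}=(I+P_tH_t)^{-1}$, and let $\bar B_t$ be its exact counterpart. For any schedule, the error $e_t=x_t-m_t$ satisfies
$$e_t=B_tF_te_{t-1}+B_tw_t-S_tC_t^Tz_t. \tag{6}$$
The deviation $\delta_t=m_t-\bar m_t$ satisfies $\delta_0=0$ and
$$\delta_t=B_tF_t\delta_{t-1}+(S_t-\bar S_t)C_t^T\nu_t, \tag{7}$$
where $\nu_t=y_t-C_tF_t\bar m_{t-1}$ is the exact innovation. It is centered and independent of $\delta_{t-1}$, and
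$$\operatorname{Cov}(C_t^T\nu_t)=H_t+H_t\bar P_tH_t. \tag{8}$$

**Lemma 3.** *Let $P,P'\succ0$ and $H\succeq0$. Put $S=(P^{-1}+H)^{-1}$ and $B=SP^{-1}$, and define $S',B'$ likewise from $P'$.*

P 3.1: $S-S'=B(P-P')B'^T$.

P 3.2: $HB$ *is symmetric and* $0\preceq HB\preceq P^{-1}$.

P 3.3: *If $P\in[qI,I]$, then* $\|B\|\le\kappa$.

P 3.4: *If $X,Y\in[aI,I]$ with $a>0$, then* $\frac14\|X-Y\|_F^2\le\mathrm{KL}(X\|Y)\le\frac1{4a^2}\|X-Y\|_F^2$.

**Proof.** Appendix A. ∎

## 4. Stability Analysis

The covariance recursion does not involve the means, so it is treated first. The means are then analyzed on each side of the threshold.

### 4.1 Convergence of the Covariance Matrices

We use monotonicity and subhomogeneity in the part metric, as Du et al. (2016) did for the information matrices of Gaussian belief propagation. For contraction properties of the exact Riccati map, see Bougerol (1993).

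**Definition 4.** For $X,Y\succ0$, let $\alpha(X,Y)$ be the least $\alpha\ge1$ such that $\alpha^{-1}Y\preceq X\preceq\alpha Y$. The *part metric* is $\log\alpha(X,Y)$.

For $X,Y\in[qI,I]$ we have $\alpha(X,Y)\le1/q$ and $\|X-Y\|\le\alpha(X,Y)-1$. The next proposition, proved in Appendix B, treats the three stages of a filtering step.

**Proposition 5.** *The following hold for positive definite arguments.*

P 5.1: *For $H\succeq0$, the map $P\mapsto(P^{-1}+H)^{-1}$ does not increase $\alpha$.*

P 5.2: *The maps $S\mapsto\Pi(S)$ and $S\mapsto\Pi(S^{-1})^{-1}$ do not increase $\alpha$.*

P 5.3: *On $\mathcal M(\rho,q)$, if (3) maps $D,D'\preceq I$ to $P,P'$, then*
$$\alpha(P,P')-1\le(1-q)\big(\alpha(D,D')-1\big).$$

**Theorem 6.** *Consider the BK, mean-field or exact covariance recursion on a model in $\mathcal M(\rho,q)$. Two runs started from any $D_0,D_0'\in[0,I]$ satisfy $\|P_t-P_t'\|\le(1-q)^t/q$. If the model is time-invariant, $P_t$ converges to the unique fixed point in $[qI,I]$.*

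**Proof.** We have $\alpha(P_1,P_1')-1\le(1-q)/q$. By Proposition 5, each step multiplies this quantity by at most $1-q$, which proves the bound. In the time-invariant case, comparing the runs from $D_0$ and $D_1$ shows that $\sum_t\|P_{t+1}-P_t\|<\infty$. The limit is a fixed point by continuity, and the bound shows that it is unique. ∎

### 4.2 Accuracy of the Mean Below the Threshold

**Theorem 7.** *On $\mathcal M(\rho,q)$, every factored filter satisfies*
$$\|\operatorname{Cov}(e_t)\|\le\sum_{s=0}^tg^{2s}. \tag{9}$$
*If $g<1$, the BK filter satisfies, for all $t$,*
$$\mathcal E_t\le\frac{4\,\varepsilon}{q(1-g^2)^3},$$
*and*
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(F_t\bar m_{t-1},\bar P_t)\,\big\|\,\mathcal N(F_tm_{t-1},P_t)\big)\le\frac{3\,\varepsilon}{q^2(1-g^2)^3}.$$

**Proof.** By (5) and P 3.3, $\|B_tF_t\|\le g$. The noise in (6) has covariance
$$B_tQ_tB_t^T+S_tH_tS_t\preceq S_t(P_t^{-1}+H_t)S_t=S_t\preceq I.$$
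Thus $\|\operatorname{Cov}(e_t)\|\le g^2\|\operatorname{Cov}(e_{t-1})\|+1$, which gives (9).

For the BK filter put $\Delta_t=P_t-\bar P_t$, so that $\Delta_1=0$. By P 3.1,
$$\Delta_{t+1}=F_{t+1}\big[\Pi(B_t\Delta_t\bar B_t^T)+\Pi(\bar S_t)-\bar S_t\big]F_{t+1}^T. \tag{10}$$
P 3.4 gives $\|\Pi(\bar S_t)-\bar S_t\|_F\le2\sqrt\varepsilon$. Hence $\|\Delta_{t+1}\|_F\le g^2\|\Delta_t\|_F+2\rho^2\sqrt\varepsilon$, and
$$\|\Delta_t\|_F\le\frac{2\rho^2\sqrt\varepsilon}{1-g^2}. \tag{11}$$

Using P 3.1 again, write (7) as
$$\delta_t=B_tF_t\delta_{t-1}+B_t\Delta_t\xi_t,\qquad \xi_t=\bar B_t^TC_t^T\nu_t. \tag{12}$$
By (8) and P 3.2,
$$\operatorname{Cov}(\xi_t)=\bar B_t^TH_t(I+\bar P_tH_t)\bar B_t=\bar B_t^TH_t\preceq I/q.$$
Since $\xi_t$ is independent of $\delta_{t-1}$,
$$\mathcal E_t\le g^2\mathcal E_{t-1}+\kappa^2\|\Delta_t\|_F^2/q.$$
The bound on $\mathcal E_t$ follows from (11) and $\kappa^2\rho^4\le1$.

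Finally, by (5) and P 3.4, the expected predictive divergence is at most $\mathcal E_{t-1}/(2q)+\|\Delta_t\|_F^2/(4q^2)$. Substituting the two bounds completes the proof. ∎

In a spatially extended model, $\varepsilon$ typically grows with the number of clusters, and a coordinatewise bound is more informative. We obtain one with exponential weights, in the manner of Combes and Thomas (1973). For a positive diagonal matrix $W$, write $X^\circ=WXW^{-1}$.

**Lemma 8.** *Let $g<1$. There are $\sigma\in(0,1)$ and $g_1\in(g,1)$, depending only on $\rho$ and $q$, with the following property. Suppose that $\|X^\circ-X\|\le\sigma$ for all $X\in\{F_t,F_t^T,Q_t,H_t:t\ge1\}$. Then the BK filter and the exact filter both satisfy, for all $s,t\ge1$,*
$$\|B_t^\circ\|\le2\kappa,\qquad\|S_t^\circ\|\le4\kappa,\qquad\|F_s^\circ\|\,\|B_t^\circ\|\le g_1.$$

**Proof.** Appendix C. ∎

**Theorem 9.** *Let $g<1$, let $d$ be a metric on the coordinates, and let $\theta>0$ satisfy*
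$$\max_i\sum_j|X_{ij}|\big(e^{\theta d(i,j)}-1\big)\le\sigma\qquad\text{for all }X\in\{F_t,F_t^T,Q_t,H_t:t\ge1\}.$$
*For every coordinate $i$ in a cluster $V$ and every $t$, the BK filter satisfies*
$$\mathbb E\,(m_{t,i}-\bar m_{t,i})^2\le c(\rho,q)\,e^{-2\theta\,d(i,V^c)}.$$

**Proof.** If $V^c$ is empty, the filter is exact. Otherwise take $W_{jj}=e^{\theta d(j,V^c)}$. Then $|X^\circ_{ij}-X_{ij}|\le|X_{ij}|(e^{\theta d(i,j)}-1)$. The family of matrices $X$ is closed under transposition, so all absolute row and column sums of $X^\circ-X$ are at most $\sigma$. Hence Lemma 8 applies.

Consider $W(\Pi(\bar S_t)-\bar S_t)$. Its rows outside $V$ are rows of $\Pi(\bar S_t)-\bar S_t$, which has norm at most one. Its rows in $V$ vanish on the columns in $V$, and agree with $-\bar S_t^\circ$ on the other columns. Its norm is therefore at most $1+4\kappa\le5\kappa$.

Multiplying (10) on the left by $W$ now gives
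$$\|W\Delta_{t+1}\|\le g_1^2\|W\Delta_t\|+10\kappa.$$
Multiplying (12) by $W$ gives
$$\|\operatorname{Cov}(W\delta_t)\|\le g_1^2\|\operatorname{Cov}(W\delta_{t-1})\|+4\kappa^2\|W\Delta_t\|^2/q.$$
Both sequences start at zero, so both are bounded in terms of $\rho$ and $q$. The $i$-th diagonal entry of $\operatorname{Cov}(W\delta_t)$ gives the claim. ∎

If the model matrices have bounded range and bounded absolute row and column sums, the hypothesis holds for some $\theta>0$ that does not depend on $N$.

### 4.3 Divergence of the Mean Above the Threshold

Throughout this subsection $g>1$, and $\gamma\in(1,g)$ is fixed. The model consists of many independent copies of one chain. Sensors on the differences between copies determine the stored variances. Sensors on the average of the copies hardly affect those variances, so they can be chosen to amplify the error.

**One chain.** Index $n=2L$ coordinates by $j=-L+1,\dots,L$. Let $T$ be the cyclic shift $(Tv)_j=v_{j+1}$, and put $F_0=\rho T$. Let $Q_0$ be diagonal, with entries $q$ for $j\le0$ and $1-\rho^2$ for $j\ge1$. Let $u$ be the unit vector proportional to $(q^{|j-1|/2})_j$. For $h\ge1$, define
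$$H_\parallel=h(I-uu^T)+h^{-1}uu^T,$$
and let $H_\perp$ be diagonal, with entries $h$ for $j\le1$ and $h^{-1}$ for $j\ge2$.

Let $P_h\in[qI,I]$ be the limiting exact predictive covariance of the model $(F_0,Q_0,H_\perp)$. It exists by Theorem 6, and it is diagonal because the iterates from $I$ are diagonal. Put
$$S_h=(P_h^{-1}+H_\perp)^{-1},\qquad A_h=(I+P_hH_\parallel)^{-1}F_0,\qquad\mu=h+1/q.$$
Note that $S_h\in[\mu^{-1}I,I]$.

**Lemma 10.** *For all sufficiently large $L$, there are $\lambda>\gamma$ and $\ell\in\mathbb R^n$ with $\ell^Tu=1$ such that $A_h\to\lambda u\ell^T$ as $h\to\infty$.*

**Proof.** Appendix D. ∎

Fix such an $L$. Choose $\beta>0$, and then $h$, so that
$$\lambda-3\beta\|\ell\|\ge\gamma,\qquad\lambda+3\beta\le2(\lambda-3\beta\|\ell\|),\qquad\|A_h-\lambda u\ell^T\|\le\beta. \tag{13}$$

**The full model.** For $K\ge1$, let $N=nK$, $J=\mathbf 1\mathbf 1^T/K\in\mathbb R^{K\times K}$, and $U=K^{-1/2}\,\mathbf 1\otimes I_n$. The time-invariant model $\mathsf M_K$ has $D_0=I$, $F=I_K\otimes F_0$, $Q=I_K\otimes Q_0$ and $C=H^{1/2}$, where
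$$H=(I_K-J)\otimes H_\perp+J\otimes H_\parallel=I_K\otimes H_\perp+UGU^T,\qquad G=H_\parallel-H_\perp.$$
It belongs to $\mathcal M(\rho,q)$, and it satisfies $H\in[h^{-1}I,hI]$ and $\|G\|\le h$.

Write $P^\sharp=I_K\otimes P_h$ and $S^\sharp=I_K\otimes S_h$. Both are diagonal, and $P^\sharp=FS^\sharp F^T+Q$. For any schedule, define
$$S_t^0=(P_t^{-1}+I_K\otimes H_\perp)^{-1},\qquad B_t^0=S_t^0P_t^{-1}=I-S_t^0(I_K\otimes H_\perp).$$

**Lemma 11.** *There is $\eta>0$, independent of $K$, with the following property. Suppose that a schedule on $\mathsf M_K$ satisfies*
$$\|U^T(S_t^0-S^\sharp)\|\le\eta,\qquad\|B_t^0F\|\le1 \tag{14}$$
*for all large $t$. Then $\liminf_t\gamma^{-2t}\|\operatorname{Cov}(e_t)\|>0$, and $\liminf_t\|e_t\|^{1/t}\ge\gamma$ almost surely.*

**Proof.** Put $\Lambda=2h^2\gamma/(\gamma-1)$. Choose $\eta$ so that $\eta h\mu\le1/2$ and $2\mu h(g+1)\eta\Lambda\le\beta$.

Fix a time at which (14) holds. For $v\in\mathbb R^N$, put $v'=B_tFv$, $a=U^Tv$ and $a'=U^Tv'$. The equation $(P_t^{-1}+H)v'=P_t^{-1}Fv$ gives
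$$v'=B_t^0Fv-S_t^0UGa'. \tag{15}$$
Since $\|S_t^0\|\le h$, it follows that
$$\|v'\|\le\|v\|+h^2\|a'\|. \tag{16}$$

Let $Y=U^T(S_t^0-S^\sharp)$, so that $U^TS_t^0=S_hU^T+Y$. Let $X=I+S_hG=S_h(P_h^{-1}+H_\parallel)$. Then $\|X^{-1}\|\le\mu$ and $XA_h=(I-S_hH_\perp)F_0$. Applying $U^T$ to (15) and rearranging yields
$$(X+YUG)(a'-A_ha)=-Y\big[UGA_ha+(I_K\otimes H_\perp)Fv\big].$$
Here $\|(X+YUG)^{-1}\|\le2\mu$, and $\|A_h\|\le g$ by P 3.3. Therefore
$$\|a'-A_ha\|\le2\mu h(g+1)\eta\|v\|\le\beta\|v\|/\Lambda. \tag{17}$$

Put $\varphi=|\ell^Ta|$ and $\varphi'=|\ell^Ta'|$. Consider the cone of vectors $v$ with $\|a\|\le2\varphi$ and $\|v\|\le\Lambda\varphi$. It contains $Uu$, for which $\varphi=1$. For $v$ in this cone, (13) and (17) give $\|a'-\lambda u\ell^Ta\|\le3\beta\varphi$. Hence
$$\varphi'\ge(\lambda-3\beta\|\ell\|)\varphi\ge\gamma\varphi,\qquad\|a'\|\le(\lambda+3\beta)\varphi\le2\varphi'.$$
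By (16), $\|v'\|\le(\Lambda/\gamma+2h^2)\varphi'=\Lambda\varphi'$. Thus the cone is invariant, and $\varphi$ grows by a factor of at least $\gamma$ per step.

For some $t_0\ge1$, the product $\Phi_t=B_tF\cdots B_{t_0+1}F$ consequently has norm at least $\gamma^{t-t_0}/\|\ell\|$. By (6),
$$\operatorname{Cov}(e_t)\succeq\Phi_t\,B_{t_0}QB_{t_0}^T\,\Phi_t^T.$$
The middle factor is positive definite, so $\|\operatorname{Cov}(e_t)\|\ge c^2\gamma^{2t}$ for some $c>0$ and all $t>t_0$.

Projecting the Gaussian vector $e_t$ on a leading eigenvector of its covariance gives $\mathbb P(\|e_t\|\le c\gamma^t/t^2)\le t^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 12.** *There is $c_0>0$, independent of $K$, such that every factored filter on $\mathsf M_K$ whose clusters have size at most $c_0N$ satisfies*
$$\liminf_{t\to\infty}\|x_t-m_t\|^{1/t}\ge\gamma\qquad\text{almost surely}.$$
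*The partition may depend on the model and may vary deterministically with time.*

**Proof.** Put $\omega=\mu c_0n$ and $\Sigma=((P^\sharp)^{-1}+H)^{-1}$. Splitting along $J$ and $I_K-J$ gives
$$\Sigma\preceq S^\sharp+UU^T,\qquad\Sigma^{-1}\preceq(S^\sharp)^{-1}+hUU^T.$$
The diagonal entries of $UU^T$ equal $1/K$. Each block of $\Pi(UU^T)$ therefore has trace at most $c_0n$, so $\Pi(UU^T)\preceq c_0nI$. Since $S^\sharp$ is diagonal and lies in $[\mu^{-1}I,I]$,
$$\Pi(\Sigma)\preceq(1+\omega)S^\sharp,\qquad\Pi(\Sigma^{-1})\preceq(1+\omega)(S^\sharp)^{-1}.$$

Let $\alpha_t=\alpha(P_t,P^\sharp)\le1/q$. P 5.1 gives $\alpha(S_t,\Sigma)\le\alpha_t$. Together with (4) and the last display, this gives $\alpha(D_t,S^\sharp)\le(1+\omega)\alpha_t$. By P 5.3,
$$\alpha_{t+1}-1\le(1-q)(\alpha_t-1)+\omega/q.$$
Thus $\|P_t-P^\sharp\|\le2\omega/q^2$ for all large $t$. By P 3.1 and P 3.3,
$$\|S_t^0-S^\sharp\|\le2\kappa^2\omega/q^2.$$
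The diagonal matrix $I-S_hH_\perp$ has norm at most one, so also
$$\|B_t^0F\|\le\rho\,(1+2h\kappa^2\omega/q^2).$$
For sufficiently small $c_0$, both conditions in (14) hold, and Lemma 11 applies. ∎

Since $\gamma$ can be arbitrarily close to $g$, Theorem 12 and (9) show that the worst-case growth factor is exactly $g$. For large $K$ the theorem covers the natural partition into the $K$ independent chains. The BK covariance then converges and stays below $I$, so it gives no warning of the divergence.

One might try to repair the filter by inflating its variances or altering its process noise. The next theorem covers all such data-independent repairs of a diagonal filter.

**Theorem 13.** *There are constants $\varepsilon_0$, $K_0$ and $c_1>0$ such that the following holds for all $K\ge K_0$. The total correlation of $\mathsf M_K$ for the partition into singletons is at most $\varepsilon_0$, while every schedule of diagonal matrices $P_t$ satisfies*
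$$\limsup_{t\to\infty}\mathcal E_t\ge c_1N.$$

**Proof.** The exact covariance splits as
$$\bar S_t=(I_K-J)\otimes S_t^\perp+J\otimes S_t^\parallel,$$
where $S_t^\perp,S_t^\parallel\in[\mu^{-1}I,I]$ are the exact covariances of one chain with $H_\perp$ and $H_\parallel$, respectively. In particular,
$$\|\bar S_t-I_K\otimes S_t^\perp\|_F\le\sqrt n.$$
The matrix $S_t^\perp$ is diagonal, and the product of the marginals minimizes the divergence among product laws. P 3.4 therefore gives $\varepsilon\le\varepsilon_0:=n\mu^2/4$.

Let $c_1=\eta^2/(4hn)$ and $K_0=36h^2n/\eta^2$. Suppose that a diagonal schedule has $\mathcal E_t<c_1N$ for all large $t$. By (7), (8) and $H\succeq h^{-1}I$,
$$\|S_t-\bar S_t\|_F^2\le h\,\mathcal E_t\le\eta^2K/4.$$
The matrices $S_t$ and $S_t^0$ lie in $[0,hI]$, and their inverses differ by a matrix of rank at most $n$. Hence $\|S_t^0-S_t\|_F\le h\sqrt n$. Moreover $S_t^\perp\to S_h$ by Theorem 6, so $\|\bar S_t-S^\sharp\|_F\le2\sqrt n$ for large $t$. Adding these bounds gives
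$$\|S_t^0-S^\sharp\|_F\le\eta\sqrt K/2+3h\sqrt n\le\eta\sqrt K.$$

The matrix $S_t^0-S^\sharp$ is diagonal, and every column of $U^T$ has norm $K^{-1/2}$. Therefore $\|U^T(S_t^0-S^\sharp)\|_F\le\eta$. Also, $B_t^0$ is diagonal with entries in $(0,1)$. Thus (14) holds, and Lemma 11 gives $\mathbb E\|e_t\|^2\to\infty$. The exact filter has mean squared error at most $N$, so $\mathcal E_t\to\infty$. This is a contradiction. ∎

The estimator $m_t=0$ has $\mathcal E_t\le N$. The best diagonal schedule thus has excess error of the same order as ignoring the data.

**Corollary 14.** *Let $q=1-\rho^2$, and let $\rho_*=0.8392\ldots$ be the real root of $\rho^3+2\rho^2=2$. The accuracy bounds of Theorems 7 and 9 hold for $\rho<\rho_*$. The conclusions of Theorems 12 and 13 hold for $\rho>\rho_*$. In the latter range they also hold for independent coordinates $x_t=\rho x_{t-1}+w_t$ observed through suitable periodic sensors.*

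**Proof.** The inequality $g<1$ reads $\rho^2(2-\rho^2)^2<4(1-\rho^2)$. This is equivalent to $\rho^6<4(1-\rho^2)^2$, and hence to $\rho<\rho_*$. Likewise, $g>1$ is equivalent to $\rho>\rho_*$.

For the last claim, replace $x_t$ in $\mathsf M_K$ by $(I_K\otimes T)^{-t}x_t$. The transition becomes $\rho I$, the noise covariance remains $(1-\rho^2)I$, and the sensors have period $n$. Permutations preserve diagonality and cluster sizes, so both theorems carry over. ∎

## 5. Relationships with Existing Stability Conditions

### 5.1 Relationship with the Boyen–Koller and Block Filter Bounds

Boyen and Koller (1998) bound the expected divergence by a projection error divided by a mixing rate. Their mixing rate is based on the smallest overlap between the transition laws from two states. In a linear Gaussian model with $F\ne0$, the infimum of these overlaps is zero. Their projection error is also measured against the true belief, and in the Gaussian case it depends on the very deviation $\delta_t$ that is to be bounded.

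Theorem 7 replaces these quantities by $g$ and $\varepsilon$, which depend only on the model and the partition. Theorems 12 and 13 show that its hypothesis cannot be weakened to geometric ergodicity.

Theorem 9 is a linear Gaussian counterpart of the bias bound of Rebeschini and van Handel (2015), stated for the posterior means. It needs no lower bound on the transition densities. Their theorem covers nonlinear models, which ours does not.

### 5.2 Relationship with Decoupled Kalman Training

For online linear regression with drifting weights, the fully decoupled Kalman filter is the BK filter with singleton clusters. The analyses of Vural et al. (2019) and Pogorelyuk et al. (2019) need control of the perturbation caused by decoupling. Theorem 7 needs none when $\rho<\rho_*$.

Training commonly uses $\rho$ equal or close to one. In that regime, divergence requires only two weights and scalar observations.

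**Proposition 15.** *Let $N=2$, $F_t=\rho I$ and $Q_t=D_0=I$. Repeat the following cycle: $\tau-1$ steps with $C_t=0$, then six steps with $C_t=(1,-2^j)$ for $j=0,\dots,5$. For every sufficiently large $\tau$ there is $\rho_0<1$ such that, for all $\rho\in[\rho_0,1]$, the BK filter with singleton clusters has bounded variances and exponentially growing mean squared error.*

**Proof.** Take $\rho=1$, divide all covariances by $\tau$, and let $\tau\to\infty$. During the six observations, both noises then vanish. Suppose that the scaled variances before the first observation satisfy $(p_1,p_2)\in[0.99,1.3]^2$, and follow a vector $v$ under the homogeneous part of (6).

The observation $j=0$ makes both variances equal to $p_1p_2/(p_1+p_2)\le0.65$. It makes both coordinates of $v$ equal to $(p_2v_1+p_1v_2)/(p_1+p_2)$.

Before observation $j\ge1$, suppose that the variances satisfy $d_1=4^{j-1}d_2$ and that $v_1=2^{j-1}v_2$. The predicted variance of the observation is then $5d_1$, and $v_1-2^jv_2=-v_1$. The update is
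$$(d_1,d_2)\mapsto(\tfrac45d_1,\tfrac15d_2),\qquad(v_1,v_2)\mapsto(\tfrac65v_1,\tfrac35v_2),$$
which restores both relations for $j+1$.

The $\tau$ predictions before the next observation add one to each scaled variance. The next pair $(p_1,p_2)$ thus lies in $[1,1.22]^2$, in the interior of the original square. The error matrix of the whole cycle is
$$\frac1{p_1+p_2}\begin{pmatrix}(6/5)^5\\(3/5)^5\end{pmatrix}\begin{pmatrix}p_2&p_1\end{pmatrix}.$$
Its entries are positive, and its upper left entry exceeds $1.07$.

By continuity on the compact square, for large $\tau$ and then for $\rho$ near one, the square remains invariant, the entries remain positive, and the upper left entry exceeds $1.05$. The initial pair also lies in the square. A product of $k$ cycle matrices therefore has upper left entry at least $1.05^k$. Since $\operatorname{Cov}(e_0)=I$, the mean squared error after $k$ cycles is at least $1.05^{2k}$. ∎

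The exact filter has bounded error on this example, because two consecutive observations in each cycle determine the state up to noise of bounded variance.

## 6. Conclusions

For linear Gaussian networks, the worst-case behavior of factored filtering is governed by $g=\rho(1+q)/(2\sqrt q)$. The covariance recursion contracts for every value of $g$. When $g<1$, the error of the mean is bounded uniformly in time and dimension, both globally and near the interior of a cluster. When $g>1$, the mean can diverge at any rate below $g$, and no data-independent diagonal schedule has excess error controlled by the total correlation.

The threshold concerns the worst model in a class, so individual models above it may still be stable. At $g=1$, inequality (9) excludes exponential divergence, but we have not determined whether the error stays bounded. Variances that adapt to the observed data also lie outside Theorem 13.

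## Appendix A.

We prove Lemma 3. For P 3.1,
$$S-S'=S(P'^{-1}-P^{-1})S'=SP^{-1}(P-P')P'^{-1}S'.$$
For P 3.2, use $HB=P^{-1}-P^{-1}SP^{-1}$ and $0\preceq S\preceq P$.

P 3.3 is a consequence of the classical Kantorovich inequality, and we include the argument. Let $v=Bf\ne0$ and $X=P^{-1}$. Since $f=v+PHv$,
$$\|Xv\|\,\|f\|\ge v^TXf=v^TXv+v^THv\ge v^TXv.$$
Since $(X-I)(I-qX)\succeq0$,
$$(1+q)\,v^TXv\ge\|v\|^2+q\|Xv\|^2\ge2\sqrt q\,\|v\|\,\|Xv\|.$$
Together these give $\|v\|\le\kappa\|f\|$.

For P 3.4, Taylor's formula for $-\log\det$ gives
$$\mathrm{KL}(X\|Y)=\frac12\int_0^1(1-s)\,\big\|Z_s^{-1/2}(X-Y)Z_s^{-1/2}\big\|_F^2\,ds,\qquad Z_s=Y+s(X-Y).$$
Both bounds follow from $Z_s\in[aI,I]$.

## Appendix B.

We prove Proposition 5. If $P'\preceq\alpha P$ with $\alpha\ge1$, then $P'^{-1}+H\succeq\alpha^{-1}(P^{-1}+H)$. Inverting, and exchanging the roles of $P$ and $P'$, gives P 5.1. The two maps in P 5.2 preserve order and are homogeneous of degree one, which proves P 5.2.

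For P 5.3, let $\alpha=\alpha(D,D')$. Since $Q\succeq qI\succeq qP$,
$$P'\preceq Q+\alpha(P-Q)=P+(\alpha-1)(P-Q)\preceq\big(1+(1-q)(\alpha-1)\big)P.$$
The same inequality holds with $P$ and $P'$ exchanged.

## Appendix C.

We prove Lemma 8. Choose $\zeta\in(0,1/2)$ so that $g_1=g(1+\zeta)/(1-\zeta)<1$. Put
$$a=q\zeta/2,\qquad\sigma=\min\{\rho\zeta,\ \zeta/(4\kappa),\ a(1-g_1^2)/6\}.$$
Then $F_t^\circ$ and $(F_t^T)^\circ$ have norm at most $\rho(1+\zeta)$. Conjugation by $W$ respects products and inverses, and commutes with $\Pi$. Since $\|D_t\|\le1$, equation (3) gives
$$\|P_{t+1}^\circ-P_{t+1}\|\le\rho^2(1+\zeta)^2\|D_t^\circ-D_t\|+4\sigma. \tag{18}$$

We show by induction that $\|P_t^\circ-P_t\|\le a$. This holds at $t=1$ because $D_0^\circ=D_0$. Assume it at time $t$, drop the index, and note that $\|P^\circ\|\le2$. Define
$$Z=(P^\circ-P)HB+P^\circ(H^\circ-H)B.$$
P 3.2 and P 3.3 give $\|Z\|\le a/q+2\sigma\kappa\le\zeta$. Since $I+P^\circ H^\circ=(I+Z)B^{-1}$,
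$$\|B^\circ\|\le\kappa/(1-\zeta).$$
Together with $S^\circ=B^\circ P^\circ$, this proves the three bounds of the lemma at time $t$.

Next, $B^T=I-HS$ and $PB^T=S$ imply
$$S^\circ-S=B^\circ\big[(P^\circ-P)B^T-P^\circ(H^\circ-H)S\big].$$
For both filters, therefore,
$$\|D^\circ-D\|\le\|S^\circ-S\|\le\kappa(\kappa a+2\sigma)/(1-\zeta).$$
Substituting into (18) gives $\|P_{t+1}^\circ-P_{t+1}\|\le g_1^2a+6\sigma\le a$, which completes the induction.

## Appendix D.

We prove Lemma 10. The $j$-th diagonal entry of $S_h$ is at most $1/h$ for $j\le1$. For $j\ge2$, it is within $1/h$ of the corresponding entry of $P_h$. Apply the equation $P_h=F_0S_hF_0^T+Q_0$ first at $j\le0$, and then at $j=L,L-1,\dots,1$. This shows that $P_h\to P_*=\operatorname{diag}(p_j)$, where
$$p_j=q\quad(j\le0),\qquad p_j=1-\rho^{2(L-j+1)}\quad(j\ge1).$$

The matrices $R_h=(P_h^{-1}+H_\parallel)^{-1}$ are bounded, and so are $H_\parallel R_h=I-P_h^{-1}R_h$. Hence $(I-uu^T)R_h\to0$, and every limit point of $R_h$ is a multiple of $uu^T$. Passing to the limit in $u^T(P_h^{-1}+H_\parallel)R_h=u^T$ identifies the multiple as $1/(u^TP_*^{-1}u)$. Therefore
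$$A_h=R_hP_h^{-1}F_0\ \longrightarrow\ \frac{u\,u^TP_*^{-1}F_0}{u^TP_*^{-1}u}=\lambda u\ell^T,$$
where $\ell^Tu=1$ and
$$\lambda=\rho\,\frac{\sum_jq^{(|j-1|+|j|)/2}/p_j}{\sum_jq^{|j-1|}/p_j}.$$

As $L\to\infty$, we have $p_j\to1$ for each fixed $j\ge1$, and $p_j\ge q$ throughout. By dominated convergence, the numerator tends to $(q^{-1/2}+q^{1/2})/(1-q)$ and the denominator tends to $2/(1-q)$. Thus $\lambda\to g>\gamma$.
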